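\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{counterexample}[thm]{Counterexample}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathscr E_{OU}}
\newcommand{\FC}{\mathscr FC_b^{OU}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Osc}{Osc}

\title{\bf Logarithmic Sobolev inequalities on path space for
Volterra--Gaussian noise and superlinear drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Ornstein--Uhlenbeck form for the law of
$\mathrm dX=b(X)\dd t+\mathrm dB^F$ on a bounded time interval, where $B^F$ is a
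continuous Gaussian process with Volterra kernel $F$. For $b=0$, Wu and Wen showed
that the logarithmic Sobolev, Poincar\'e and weak Poincar\'e inequalities are each
equivalent to the boundedness of the operator $K_F^*$. We prove this equivalence,
together with a Gaussian isoperimetric inequality, for every kernel and every
$b\in C^1(\R^d;\R^d)$ satisfying three explicit dissipativity and growth
conditions. Drifts of arbitrarily high polynomial degree are allowed. For $d=1$
the three conditions characterize the non-explosive $C^1$ drifts for which the
logarithmic Sobolev constant is $O(\|K_F^*\|^2)$ uniformly over
$\|K_F^*\|\le1$. We also construct a smooth, bounded, non-increasing drift for
which the equation with Brownian noise has a spectral gap but no logarithmic
Sobolev inequality on path space.
\end{abstract}

\section{Introduction}

Fix $T>0$ and let $B$ be a Brownian motion in $\R^d$ on a probability space
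$(\Omega,\mathscr F,\mathbb P)$. By a \emph{kernel} we mean a measurable function
$F:[0,T]^2\to\R$, with $F(t,s)=0$ for $s>t$ and $F(t,\cdot)\in L^2$, such that
\[
B^F_t=\int_0^tF(t,s)\dd B_s,\qquad t\in[0,T],
\]
has a continuous version. Fractional Brownian motion of any Hurst index
$H\in(0,1)$ is of this form. Given $b\in C^1(\R^d;\R^d)$, we consider
\begin{equation}\label{sde}
X_t=\int_0^tb(X_s)\dd s+B^F_t,\qquad t\in[0,T].
\end{equation}
Let $\nu^F$ be the law of $X$ on $W_T=\{\gamma\in C([0,T];\R^d):\gamma_0=0\}$.
For $b=0$ this is the $F$-Gaussian Wiener measure $\mu^F$.

Let $\HH\subset W_T$ be the Cameron--Martin space of $B$, with norm
$\|h\|_\HH=\|\dot h\|_2$. We denote by $\FC$ the class of cylinder functions
$G(\gamma)=g(\gamma_{t_1},\dots,\gamma_{t_n})$ with $g\in C_b^1$. The Malliavin
gradient and the Ornstein--Uhlenbeck (O-U) form are
\[
\nabla G(\gamma)(t)=\sum_{i=1}^n(t\wedge t_i)\,\partial_ig,\qquad
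\E(G,G)=\int_{W_T}\|\nabla G\|_\HH^2\dd\nu^F .
\]
We state all inequalities on $\FC$, so closability is not needed. The operator
$K_F^*$ is defined on step functions by linearity and
$K_F^*1_{[0,t]}=F(t,\cdot)$. Each component of $\int g\dd B^F$ has variance
$\|K_F^*g\|_2^2$. Put
\[
\|K_F^*\|=\sup\{\|K_F^*g\|_2:\ g\text{ a step function},\ \|g\|_2\le1\}
\in[0,\infty].
\]
For fractional Brownian motion this number is finite exactly when $H\ge\frac12$;
see \cite{WW}.

Chen--Sun--Wu \cite{CSW} proved logarithmic Sobolev inequalities for $\mu^F$
under conditions on $F$. Wu--Wen \cite{WW} then showed, for $d=1$ and a closable
O-U form, that the logarithmic Sobolev, Poincar\'e and weak Poincar\'e
inequalities for $\mu^F$ are each equivalent to $\|K_F^*\|<\infty$. If $b$ is
globally Lipschitz, the map $B^F\mapsto X$ is Lipschitz along $\HH$, and such
inequalities pass from $\mu^F$ to $\nu^F$. This transfer argument appears in
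Djellout--Guillin--Wu \cite[Section 5]{DGW}. Related results in weaker path
metrics, such as the $L^2$ and uniform ones, are due to Gourcy--Wu \cite{GW},
Saussereau \cite{Sa}, Riedel \cite{Ri} and Bayraktar--Lim \cite{BaL}. On
Riemannian path space the Ricci curvature plays the role of $-b'$. For bounded
curvature we refer to Fang \cite{Fa} and Hsu \cite{Hs}. For unbounded curvature,
Wang \cite{Wa} and Chen--Wu \cite{CW} obtained weak Poincar\'e and Poincar\'e
inequalities by localization.

The transfer argument already fails for $b(x)=x-x^3$, because the solution map is
not Lipschitz along $\HH$ (Remark \ref{remLip}). We show that the theorem of
\cite{WW} nevertheless holds for this drift, and we determine how far it extends.
The main observation is that a bound on the whole derivative of the solution map
is unnecessary. For sets of measure $\e^{-L}$, it is enough to have good bounds in
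the radial direction and on a subspace of codimension $o(L/\log L)$, and a bound
polynomial in $L$ in the other directions.

The paper is arranged in four sections. Section 2 introduces the dissipativity and
growth conditions (B1)--(B3) on $b$ and estimates the solution map. In Section 3
we prove that, under these conditions, $\|K_F^*\|<\infty$ is equivalent to each of
the Gaussian isoperimetric, logarithmic Sobolev, Poincar\'e and weak Poincar\'e
inequalities for $\nu^F$ (Theorem \ref{main}). For $d=1$ we also obtain the
spectral gap when $b'$ is bounded above and $|b'|\le C(1+|x|+|b|)$, and we show
that in this larger class a gap no longer implies the logarithmic Sobolev
inequality. In Section 4 we prove, for $d=1$ and non-explosive drifts, that
(B1)--(B3) are also necessary for the logarithmic Sobolev inequality to hold with
constant $C\|K_F^*\|^2$ for all kernels with $\|K_F^*\|\le1$.

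\section{The solution map}

For $k\in W_T$, let $\Phi(k)$ be the solution $\gamma$ of
\begin{equation}\label{ode}
\gamma_t=\int_0^tb(\gamma_s)\dd s+k_t,\qquad t\in[0,T],
\end{equation}
so that $X=\Phi(B^F)$. We call $b$ \emph{non-explosive} if $\Phi(k)$ exists for
every $k\in W_T$. This is the case when the symmetric part of the Jacobian matrix
$b'$ is bounded above. For non-explosive $b$, standard ODE theory shows that
$\Phi$ is continuous on $W_T$ and of class $C^1$ on $\HH$. Its derivative
$h=\Phi'(k)v$ solves
\[
\dot h=b'(\gamma)h+\dot v,\qquad h_0=0 .
\]

\subsection{Assumptions on the drift}

With $|b'|$ the operator norm, set
\[
a(x)=1+|b'(x)|,\qquad \omega(s)=\max_{|x|\le s}a(x),\qquad
\zeta(x)=\frac{|b(x)-b'(x)x|}{a(x)} .
\]
We use the following conditions, in which $A\ge1$ is a constant.
\begin{enumerate}
\item[(B1)] $\langle v,b'(x)v\rangle\le\big(A-a(x)/A\big)|v|^2$ for all
$x,v\in\R^d$.
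\item[(B2)] $A^{-1}\le a(y)/a(x)\le A$ whenever $|y-x|\le(1+|x|)/2$.
\item[(B3)] $\omega(\zeta(x))\,\zeta(x)^2\le A\,a(x)(1+|x|^2)$ for all
$x\in\R^d$.
\end{enumerate}
The letters $c,C$ denote positive constants depending on $b,d,T$, and $\asymp$
means comparability up to such constants. Condition (B2) gives
$\omega(3s/2)\le A\omega(s)$. Hence, for some $m\ge1$,
\begin{equation}\label{doub}
\omega(2s)\le C\omega(s),\qquad \omega(s)\le C(1+s)^m,\qquad s\ge0 .
\end{equation}

\begin{remark}
$(1)$ For $d=1$, {\rm(B1)} just says that $b'$ is bounded above.

$(2)$ If $a(x)\asymp(1+|x|)^q$ for some $q\ge0$, then $\zeta(x)\le C(1+|x|)$, and
{\rm(B2)} and {\rm(B3)} hold. Thus all three conditions are satisfied by
Lipschitz $C^1$ drifts, and by polynomials on $\R$ of odd degree with negative
leading coefficient. They are also satisfied on $\R^d$ by $-|x|^qx+b_1(x)$, where
$q>0$, $b_1\in C^1$ and $|b_1'(x)|=o(|x|^q)$ at infinity. The drift need not be a
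gradient.
\end{remark}

\subsection{Derivative estimates}

The point of the next lemma is that \eqref{radial} is linear in $\|l\|_\HH$, and
that $r$ enters only through its uniform norm.

\begin{lem}\label{lemODE}
Assume {\rm(B1)--(B3)}. Let $k=l+r$ with $l,r\in\HH$, let
$\delta\ge\max(1,\|r\|_\infty)$, and put $Q=\|l\|_\HH+\delta^{m+2}$. Then
\begin{align}
\|\Phi'(k)l\|_\HH&\le CQ,\label{radial}\\
\|\Phi'(k)v\|_\HH&\le\|v\|_\HH+CQ^{m/(m+1)}\|v\|_\infty,\qquad v\in\HH .
\label{general}
\end{align}
\end{lem}

\begin{proof}
Write $\gamma=\Phi(k)$ and $Y=\gamma-r$, so that $\dot Y=b(\gamma)+\dot l$. We
abbreviate $a(\gamma_t)$ to $a$. Differential inequalities are meant almost
everywhere.

\emph{Step 1.} We claim that
\begin{equation}\label{energy}
\int_0^Ta^2(1+|\gamma|^2)\dd t\le CQ^2 .
\end{equation}
Let $e_y=\operatorname{sgn}y$ if $d=1$, and let $e_y$ be one fixed unit vector if
$d\ge2$. Then $a(|y|e_y)\asymp a(y)$; for $d\ge2$ this follows by applying (B2) a
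bounded number of times along a circle. Define
\[
\Psi(y)=\int_0^{|y|}s\,a(se_y)\dd s .
\]
This $C^1$ function has gradient $a(|y|e_y)y$, and $a(y)|y|^2\le C\Psi(y)$ by
(B2). Integrating (B1) along $[0,y]$ and using (B2) on $[y/2,y]$ gives
\[
\langle y,b(y)\rangle\le|b(0)||y|+A|y|^2-\frac{a(y)}{2A^2}|y|^2 .
\]
Suppose that $|Y|\ge4A^3\delta$. Then (B2) gives
$|b(\gamma)-b(Y)|\le Aa(Y)\delta$, and therefore
\[
\langle Y,b(\gamma)\rangle\le C|Y|^2-\frac{a(Y)}{4A^2}|Y|^2,\qquad
a^2(1+|\gamma|^2)\asymp a(Y)^2|Y|^2 .
\]
If instead $|Y|<4A^3\delta$, then $a(Y)|Y|$, $|b(\gamma)|$ and $a(1+|\gamma|)$,
the last being the product of $a$ and $1+|\gamma|$, are at most $C\delta^{m+1}$.
In both cases Young's inequality yields
\[
\frac{\mathrm d}{\mathrm dt}\Psi(Y)+c\,a^2(1+|\gamma|^2)
\le C\big(\Psi(Y)+|\dot l|^2+\delta^{2m+2}\big).
\]
Since $Y_0=0$, Gronwall's lemma proves \eqref{energy}.

\emph{Step 2: proof of \eqref{general}.} By \eqref{doub},
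$a^{2(m+1)/m}\le Ca^2(1+|\gamma|^2)$. H\"older's inequality and \eqref{energy}
give $\|a\|_2\le CQ^{m/(m+1)}$. Let $h=\Phi'(k)v$ and $w=h-v$. Then
$\dot w=b'(\gamma)(w+v)$, so $|w|'\le(A-a/A)|w|+a\|v\|_\infty$ by (B1). Hence
\[
|w_t|\le\e^{AT}\|v\|_\infty\int_0^ta(\gamma_s)
\exp\Big(-\frac1A\int_s^ta(\gamma_u)\dd u\Big)\dd s\le A\e^{AT}\|v\|_\infty .
\]
Now use $|\dot h|\le|\dot v|+a|h|$.

\emph{Step 3: proof of \eqref{radial}.} Let $h=\Phi'(k)l$ and $w=h-Y$. The terms
$\dot l$ cancel, and
\[
\dot w=b'(\gamma)w+\big(b'(\gamma)\gamma-b(\gamma)\big)-b'(\gamma)r .
\]
Thus $|w|'\le(A-a/A)|w|+a\rho$ with $\rho=\zeta(\gamma)+\delta$. Put
$\Theta(s)=\int_0^su\,\omega(u)\dd u$, so that $s^2\omega(s)\le C\Theta(s)$ by
\eqref{doub}. Separating the cases $s\ge2A\rho$ and $s<2A\rho$, we get
\[
\omega(s)s\rho\le\frac{\omega(s)s^2}{2A}+2A\,\omega(2A\rho)\rho^2 .
\]
By \eqref{doub} and (B3),
\[
a\,\omega(2A\rho)\rho^2\le Ca^2(1+|\gamma|^2)+Ca\,\delta^{m+2}
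\le C\big(a^2(1+|\gamma|^2)+\delta^{2m+4}\big).
\]
It follows that
\[
\frac{\mathrm d}{\mathrm dt}\Theta(|w|)+\frac{a}{2A}\,\omega(|w|)|w|^2
\le C\big(\Theta(|w|)+a^2(1+|\gamma|^2)+\delta^{2m+4}\big).
\]
Gronwall's lemma and \eqref{energy} give
$\int_0^Ta\,\omega(|w|)|w|^2\dd t\le CQ^2$. Comparing $|w|$ and $\delta$ with
$|\gamma|$, we have
\[
a^2|w|^2\le a\,\omega(|w|)|w|^2+a^2|\gamma|^2,\qquad
a^2\delta^2\le\omega(\delta)^2\delta^2+a^2|\gamma|^2 .
\]
Since $|\dot h|\le|\dot l|+a\cdot(|w|+|\gamma|+\delta)$, we obtain
\eqref{radial}.
\end{proof}

\section{Functional inequalities (spectral gaps)}

We first treat finite-dimensional noise, with constants independent of the
dimension, and then pass to the limit. Fix $\kappa_0>0$. In this section constants
may also depend on $\kappa_0$.

\subsection{Splitting of the noise}

Let $\sigma$ be the standard Gaussian measure on $\R^N$. We need two known facts,
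whose constants are universal.
\begin{enumerate}
\item[(G1)] Let $D$ be convex with $\sigma(D)>0$. If $f\ge0$ is $C^1$ and
$\sigma(f>0\mid D)\le\theta\le\frac23$, then
\[
\int_Df\dd\sigma\le\frac{C}{\sqrt{\log(1/\theta)}}\int_D|\nabla f|\dd\sigma .
\]
This is the Gaussian isoperimetric inequality for $\sigma(\cdot\mid D)$
\cite{BL,Ca}, combined with the co-area formula.
\item[(G2)] For the Ornstein--Uhlenbeck semigroup $P_s$ on $\R^N$ and Lipschitz
$w\ge0$,
\begin{gather*}
\|w-P_sw\|_{L^1(\sigma)}\le\sqrt{2s}\,\|\nabla w\|_{L^1(\sigma)},\\
P_sw(x)\le(1-\e^{-2s})^{-N/2}\e^{|x|^2/2}\|w\|_{L^1(\sigma)} .
\end{gather*}
The first bound is due to Ledoux \cite{L94}. The second is obtained by maximizing
the Mehler kernel.
\end{enumerate}

Let $S:\R^N\to\HH$ be linear with $\|S\|\le\kappa\le\kappa_0$, and let $\nu_S$ be
the image of $\sigma$ under $\Phi\circ S$. For an integer $j\ge1$ put
\[
E_2=\{y\in\R^N:(Sy)(iT/j)=0\text{ for }0\le i<j\},\qquad E_1=E_2^\perp .
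\]
Then $n:=\dim E_1\le d(j-1)$. We write points of $\R^N$ as
$(x,y)\in E_1\times E_2$, and $\sigma=\sigma_1\otimes\sigma_2$.

\begin{lem}\label{lemSplit}
For $y\in E_2$ we have $\|Sy\|_\infty\le\kappa\sqrt{T/j}\,|y|$. If
$L\ge\max(1,n)$, the convex sets
\[
D_1=\{x\in E_1:|x|\le3\sqrt L\},\qquad
D_2=\{y\in E_2:\|Sy\|_\infty\le3\kappa\sqrt{dTL/j}\}
\]
satisfy $\sigma(D_1\times D_2)\ge1-(1+2dj)\e^{-2L}$.
\end{lem}

\begin{proof}
The first claim is the Cauchy--Schwarz inequality. On each of the $j$
subintervals, a component of $\pm Sy$ is, under $\sigma_2$, a centered Gaussian
process starting at $0$ whose increments have variance at most $\kappa^2|t-s|$. By
the Sudakov--Fernique comparison with $\kappa B$, its expected supremum is at most
$\kappa\sqrt{T/j}$. By Gaussian concentration, the supremum exceeds
$\kappa\sqrt{T/j}\,(1+2\sqrt L)$ with probability at most $\e^{-2L}$. Likewise
$\sigma_1(|x|>\sqrt n+2\sqrt L)\le\e^{-2L}$. A union bound ends the proof.
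\end{proof}

\begin{prop}\label{propKey}
Assume {\rm(B1)--(B3)}. Let $0<p\le\frac12$, and let $G\in\FC$ satisfy
$0\le G\le1$ and $\nu_S(G>0)\le p$. Then
\begin{equation}\label{key}
\int G\dd\nu_S\le\frac{C\kappa}{\sqrt{\log(1/p)}}
\int\|\nabla G\|_\HH\dd\nu_S+\frac p2 ,
\end{equation}
where $C$ depends only on $b,d,T,\kappa_0$.
\end{prop}

\begin{proof}
Put $L=\log(1/p)$, $f=G\circ\Phi\circ S$, $g=\|\nabla G\|_\HH\circ\Phi\circ S$
and $\Gamma=\int g\dd\sigma$. By the chain rule,
\[
|\partial_vf(\xi)|\le g(\xi)\,\|\Phi'(S\xi)Sv\|_\HH,\qquad \xi,v\in\R^N .
\]
We first suppose that $L$ is large. The terms $o(p)$ below are uniform in $N$, $S$
and $G$ as $L\to\infty$.

Take $j=\lceil L^{(m+1)/(m+2)}\rceil$, so that $n\log L=o(L)$. For
$(x,y)\in D_1\times D_2$ apply Lemma \ref{lemODE} with $l=Sx$, $r=Sy$ and
$\delta=1+3\kappa\sqrt{dTL/j}$. Since $(L/j)^{m+2}\le L$,
\[
Q\le C(1+\kappa\sqrt L),\qquad Q^{m/(m+1)}\le C\sqrt j .
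\]
Consequently, on $D_1\times D_2$,
\begin{equation}\label{three}
|\nabla_yf|\le C\kappa g,\qquad |\nabla_xf|\le C\kappa\sqrt L\,g,\qquad
|\langle x,\nabla_xf\rangle|\le C\kappa\sqrt L\,g .
\end{equation}
The first bound follows from \eqref{general} and Lemma \ref{lemSplit}, and the
second from \eqref{general} and $\|v\|_\infty\le\sqrt T\|v\|_\HH$. The third is
\eqref{radial} when $\kappa\sqrt L\ge1$. When $\kappa\sqrt L<1$ we have $Q\le C$,
and it follows from \eqref{general} with $v=l$.

For $x\in D_1$ let $u(x)=\int_{D_2}f(x,y)\,\sigma_2(\mathrm dy)$. Then
\[
\int_{D_1}u\dd\sigma_1\le p,\qquad
\int f\dd\sigma\le\int_{D_1}u\dd\sigma_1+o(p).
\]
Let $Z=\{x:\sigma_2(f(x,\cdot)>0)>\e^{-L/2}\}$. Markov's inequality gives
$\sigma_1(Z)\le\e^{-L/2}$. We cover $D_1$ by three sets.

$(a)$ \emph{The set $D_1\cap\{|x|\ge\sqrt L/2\}$.} The vector field
$x\,u(x)\e^{-|x|^2/2}$ has non-negative flux through $\partial D_1$. By the
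divergence theorem and the third bound in \eqref{three},
\[
\int_{D_1}|x|^2u\dd\sigma_1\le\int_{D_1}\big(nu+\langle x,\nabla u\rangle\big)
\dd\sigma_1\le np+C\kappa\sqrt L\,\Gamma .
\]
So the integral of $u$ over this set is at most $C\kappa L^{-1/2}\Gamma+o(p)$.

$(b)$ \emph{The set $D_1\setminus Z$.} Apply (G1) on $D_2$ with
$\theta=2\e^{-L/2}$, use the first bound in \eqref{three}, and integrate in $x$.
The integral of $u$ over this set is at most $C\kappa L^{-1/2}\Gamma$.

$(c)$ \emph{The set $Z'=Z\cap\{|x|<\sqrt L/2\}$.} Let $\chi:E_1\to[0,1]$ be
$1$-Lipschitz, equal to $1$ for $|x|\le\sqrt L/2$ and to $0$ for
$|x|\ge\sqrt L$. Put $w=\chi u$. The second bound in \eqref{three} gives
$\|\nabla w\|_{L^1(\sigma_1)}\le p+C\kappa\sqrt L\,\Gamma$. By (G2) on $E_1$ with
$s=L^{-2}$,
\begin{align*}
\int_{Z'}u\dd\sigma_1
&\le\|w-P_sw\|_{L^1(\sigma_1)}+\int_{Z'}P_sw\dd\sigma_1\\
&\le\frac{\sqrt2}{L}\big(p+C\kappa\sqrt L\,\Gamma\big)+\e^{-L/2}L^n\e^{L/8}p
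\le C\kappa L^{-1/2}\Gamma+o(p).
\end{align*}

Adding the three estimates proves \eqref{key} for $L\ge L_0$, where $L_0$ depends
only on $b,d,T,\kappa_0$.

Now let $\log2\le L\le L_0$. Lemma \ref{lemSplit} with $j=1$ provides a constant
$R$ such that the convex set $D=\{\xi:\|S\xi\|_\infty\le R\}$ satisfies
$\sigma(D^c)\le\e^{-L_0}/4\le p/4$. Lemma \ref{lemODE} with $l=0$ gives
$|\nabla f|\le C\kappa g$ on $D$. Since $\sigma(f>0\mid D)\le\frac23$, (G1) yields
$\int f\dd\sigma\le C\kappa\Gamma+p/4$. As $L\le L_0$, this implies \eqref{key}.
\end{proof}

\begin{remark}
Step $(a)$ is the integration by parts behind Lyapunov criteria for functional
inequalities; see \cite{CGWW}. Separating coarse and fine variables is familiar
from the two-scale method of \cite{GOVW}, and localization on path space from
\cite{Wa,CW}. Here both the splitting and the localization depend on the measure
of the set under study.
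\end{remark}

\subsection{Isoperimetric and logarithmic Sobolev inequalities}

Let $I(p)=I(1-p)=p\sqrt{\log(1/p)}$ for $0<p\le\frac12$, and $I(0)=I(1)=0$.

\begin{thm}[\textbf{Equivalence of the functional inequalities}]\label{main}
Assume {\rm(B1)--(B3)} and let $F$ be any kernel. The following statements are
equivalent, each inequality being required for all $G\in\FC$.
\begin{enumerate}
\item[$(i)$] $\|K_F^*\|<\infty$.
\item[$(ii)$] A Gaussian isoperimetric inequality holds: for some $C_I<\infty$,
\[
\int_\R I\big(\nu^F(G>t)\big)\dd t\le C_I\int\|\nabla G\|_\HH\dd\nu^F .
\]
\item[$(iii)$] For some $C_{LS}<\infty$, $\Ent_{\nu^F}(G^2)\le C_{LS}\,\E(G,G)$.
\item[$(iv)$] For some $C_P<\infty$, $\Var_{\nu^F}(G)\le C_P\,\E(G,G)$.
\item[$(v)$] For some $r\in(0,\frac14)$ and $\alpha<\infty$,
\[
\Var_{\nu^F}(G)\le\alpha\,\E(G,G)+r\Osc(G)^2 .
\]
\end{enumerate}
If $\|K_F^*\|\le\kappa_0$, one can take $C_I=C\|K_F^*\|$ and
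$C_{LS}=2C_P=C\|K_F^*\|^2$, where $C$ depends only on $b,d,T,\kappa_0$.
\end{thm}

The usual weak Poincar\'e inequality lies between $(iv)$ and $(v)$, so it is
equivalent to them as well.

\begin{proof}
$(i)\Rightarrow(ii)$. We first prove the inequality for $\nu_S$. Put
$p(t)=\nu_S(G>t)$ and
\[
J(t)=\int_{\{G\le t\}}\|\nabla G\|_\HH\dd\nu_S .
\]
Suppose that $0<p(t)\le\frac12$ and that the increasing function $J$ is
differentiable at $t$. Choose $\varphi\in C^1(\R)$ equal to $0$ on $(-\infty,t]$
and to $1$ on $[t+\varepsilon,\infty)$, with $0\le\varphi'\le2/\varepsilon$. Apply
\eqref{key} to $\varphi(G)$ and let $\varepsilon\to0$. This gives
$I(p(t))\le C\kappa J'(t)$. Applying the argument to $-G$ gives the same bound for
almost every $t$ with $p(t)>\frac12$. Integration in $t$ proves $(ii)$ for
$\nu_S$, with constant $C\kappa$.

Now let $\kappa=\|K_F^*\|$, and let $B^{F,q}$ be the piecewise linear
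interpolation of $B^F$ on the grid of mesh $T/q$. It is a centered Gaussian vector
in the finite-dimensional space of such piecewise linear paths. For $h$ in this
space,
\[
\langle B^{F,q},h\rangle_\HH=\int_0^T\langle\dot h,\mathrm dB^F\rangle
\]
has variance at most $\kappa^2\|h\|_\HH^2$. So the law of $\Phi(B^{F,q})$ is some
$\nu_S$ with $\|S\|\le\kappa$. As $q\to\infty$ these laws converge weakly to
$\nu^F$. The functions $G$ and $\|\nabla G\|_\HH$ are bounded and continuous, so
the inequality passes to the limit.

$(ii)\Rightarrow(iii)$. We follow the classical argument of Ledoux \cite{L88}.
Suppose first that $G$ has median $0$ and $\int G_+^2\dd\nu^F=1$. Put
$\lambda(s)=\log(2+s^2)$ and $\varphi(s)=s_+^2\sqrt{\lambda(s)}$. For $s>0$ we
have $\nu^F(G>s)\le\min(\frac12,s^{-2})$, and hence
\[
I\big(\nu^F(G>s)\big)\ge\nu^F(G>s)\sqrt{\lambda(s)/2}.
\]
Also $2s\sqrt\lambda\le\varphi'\le4s\sqrt\lambda$ and
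$(s^2\lambda)'\le5s\lambda$. Applying $(ii)$ to $\varphi(G)$ gives
\[
\int G_+^2\lambda(G_+)\dd\nu^F\le
CC_I\int G_+\sqrt{\lambda(G_+)}\,\|\nabla G\|_\HH\dd\nu^F .
\]
By the Cauchy--Schwarz inequality, homogeneity and symmetry, every $G$ with median
$0$ satisfies
\[
\Ent_{\nu^F}(G_\pm^2)+2\int G_\pm^2\dd\nu^F\le CC_I^2\,\E(G,G).
\]
Now use $\Ent(G^2)\le\Ent(G_+^2)+\Ent(G_-^2)$ and Rothaus' lemma
\cite[Lemma 5.1.4]{BGL}, which states that
$\Ent((G+t)^2)\le\Ent(G^2)+2\int G^2$ for all $t\in\R$.

$(iii)\Rightarrow(iv)\Rightarrow(v)$. The first implication is the usual
linearization, and the second is trivial.

$(v)\Rightarrow(i)$. We adapt the test functions of \cite{WW}. If
$\|K_F^*\|=\infty$, there are step functions $g_n$ with $\|g_n\|_2\to0$ and
$\|K_F^*g_n\|_2=1$. Let $\ell_n(\gamma)$ be the first component of
$\int g_n\dd\gamma$. Then $\ell_n(B^F)$ is standard normal, and
\[
|\ell_n(X)-\ell_n(B^F)|\le\|g_n\|_2\,\|b(X)\|_2\to0\quad\text{a.s.}
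\]
Since $r<\frac14$, there is $\varphi\in C_b^1(\R;[0,1])$ whose variance under the
standard normal law exceeds $r$. The variance of $\varphi(\ell_n)$ under $\nu^F$
converges to this number, while its energy tends to $0$. This contradicts $(v)$.
\end{proof}

\begin{remark}
$(1)$ For $b=0$ and $d=1$, Theorem \ref{main} contains the equivalence theorem of
Wu--Wen \cite{WW}.

$(2)$ For fractional Brownian motion and any drift satisfying {\rm(B1)--(B3)},
statements $(ii)$--$(v)$ all hold if $H\ge\frac12$ and all fail if $H<\frac12$.
This applies, for instance, to $\mathrm dX=(X-|X|^2X)\dd t+\mathrm dB^H$.

$(3)$ For Brownian noise and polynomial drifts on $\R$, one can also approach
$(iii)$ through the explicit Girsanov density and convexity. That route is not
available for general kernels, where $\nu^F$ may be singular with respect to
$\mu^F$.
\end{remark}

\subsection{Spectral gaps without logarithmic Sobolev inequalities}

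The spectral gap persists for more drifts, for example $b(x)=-\sinh x$.

\begin{thm}[\textbf{Poincar\'e inequality}]\label{thmP}
Let $d=1$. Assume that $b'\le A$ and $|b'(x)|\le A(1+|x|+|b(x)|)$ for some
$A\ge1$. Then, for every kernel, statements $(i)$, $(iv)$ and $(v)$ of Theorem
\ref{main} are equivalent.
\end{thm}

\begin{proof}
The proof of $(v)\Rightarrow(i)$ did not use (B1)--(B3), so only
$(i)\Rightarrow(iv)$ remains. Let $G,p,f,g,\Gamma$ be as in Proposition
\ref{propKey} and its proof. Take $L=\max(\log(1/p),L_0)$ and $j=\lceil L\rceil$,
with $L_0$ so large that $\sigma(D_1\times D_2)\ge1-p/4$. Fix
$(x,y)\in D_1\times D_2$ and put $l=Sx$, $r=Sy$, $\gamma=\Phi(l+r)$ and
$Y=\gamma-r$. Then $\|l\|_\HH\le C\sqrt L$ and $\|r\|_\infty\le C$. From
$|Y|'\le A|Y|+|b(r)|+|\dot l|$ we get $\|Y\|_\infty\le C\sqrt L$.

The function $\varrho(z)=(A+1)z+b(0)-b(z)$ vanishes at $0$ and satisfies
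$1\le\varrho'\le C(1+|\varrho|)$. Hence
$1+|\varrho(\gamma)|\asymp1+|\varrho(Y)|$. Moreover $\varrho(\gamma)$ and
$\varrho(Y)$ have the same sign when $|Y|>\|r\|_\infty$, so
$\varrho(\gamma)\varrho(Y)\ge c\varrho(Y)^2-C$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\int_0^Y\varrho(z)\dd z
=\varrho(Y)\big(b(\gamma)+\dot l\big)
\le-\frac c2\varrho(Y)^2+C(1+Y^2+\dot l^2).
\]
Integration gives $\|b'(\gamma)\|_2\le C(1+\|\varrho(Y)\|_2)\le C\sqrt L$. Since
$b'\le A$, the path $h=\Phi'(l+r)v$ satisfies $\|h\|_\infty\le C\|v\|_\HH$, and so
$\|h\|_\HH\le C\sqrt L\|v\|_\HH$. Thus $|\nabla f|\le C\kappa\sqrt L\,g$ on
$D_1\times D_2$. By (G1) with $\theta=4p/3$,
\[
\int f\dd\sigma\le C\kappa\Gamma+p/4 .
\]
The proof of $(i)\Rightarrow(ii)$ now gives $(ii)$ with $\min(p,1-p)$ in place of
$I(p)$. For $G$ with median $0$, apply this to $G_+^2$ and $G_-^2$ and use the
Cauchy--Schwarz inequality. This proves $(iv)$.
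\end{proof}

In this class the logarithmic Sobolev inequality can fail, even for Brownian
noise.

\begin{counterexample}[\textbf{Logarithmic Sobolev inequality}]
Let $d=1$ and $B^F=B$. There is a smooth, bounded, non-increasing drift with
$|b'(x)|\le C\log^7(2+|x|)$ for which $(iv)$ holds and $(iii)$ fails.
\end{counterexample}

\begin{proof}
Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $[-2,2]$ and supported in $[-3,3]$.
Set
\[
V(x)=\sum_{n\ge n_0}n^7\psi\big(\e^n(x-\e^n)\big),\qquad
b(x)=-2\int_{-\infty}^xV(z)\dd z,
\]
with $n_0$ so large that $\|V\|_1\sqrt{\pi T/2}\le\frac12$. Theorem \ref{thmP}
gives $(iv)$. By the formulas of Girsanov and It\^o, the density of $\nu^F$ with
respect to Wiener measure is square integrable and equals
\begin{equation}\label{dens}
\exp\Big(\int_0^{\gamma_T}b(z)\dd z+\int_0^TV(\gamma_t)\dd t
-\frac12\int_0^Tb(\gamma_t)^2\dd t\Big).
\end{equation}
Below, $\EE$ refers to Wiener measure. For large $n$ put $R=\e^n$, $\tau=n^{-6}$
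and $s=T-\tau$. Along any Brownian bridge of duration at most $T$, the expected
integral of $V$ is at most $\|V\|_1\sqrt{\pi T/2}$. Khasminskii's lemma therefore
gives
\begin{equation}\label{bridge}
1\le\EE\Big[\exp\int_0^sV(\gamma_t)\dd t\,\Big|\,\gamma_s\Big]\le2 .
\end{equation}

Let $\xi_{ji}$ be the integrals against $\mathrm d\gamma$ of the orthonormal Haar
functions on $[s,T]$. There is one at level $j=0$, and there are $2^{j-1}$ at
level $j\ge1$. Under Wiener measure they are independent standard normal
variables, independent of the path before time $s$. Their gradients are
orthonormal in $\HH$. Put
\[
w_j=\frac{2^{j/2}}{6R\sqrt\tau\,(j+1)^2},\qquad
\Xi=\prod_{j,i}\psi(\xi_{ji}/w_j),\qquad
G=\psi\big(R(\gamma_s-R)/2\big)\,\Xi .
\]
Because $w_j$ grows geometrically, $\EE\,\Xi^2>0$, and
$\sum_{j,i}w_j^{-2}\psi'(\xi_{ji}/w_j)^2$ is square integrable under Wiener
measure, hence integrable under $\nu^F$. By dominated convergence along the
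partial products, $(iii)$ would extend to $G$.

The Schauder expansion shows that, wherever $\Xi$ or its gradient is non-zero,
\[
\sup_{s\le t\le T}|\gamma_t-\gamma_s|\le\sum_{j\ge0}3w_j\sqrt\tau\,2^{-j/2}
\le1/R .
\]
Independence also gives
\[
\frac{\EE\|\nabla\Xi\|_\HH^2}{\EE\,\Xi^2}
\le C\sum_{j\ge0}2^jw_j^{-2}\min(1,w_j^{-2})\le C\tau R^2n^5=\frac{CR^2}{n},
\]
as one sees by splitting the sum at $j=6n$.

On the set where $G$ or $\nabla G$ is non-zero, the first and third terms in the
exponent of \eqref{dens} vary by a bounded amount. The Gaussian density of
$\gamma_s$ varies by a bounded factor on $[R-6/R,R+6/R]$. The factor
$\exp\int_s^TV(\gamma_t)\dd t$ is at most $\e^n$ on this set. It equals $\e^n$
where $|\gamma_s-R|\le1/R$, and it equals $1$ where the derivative of the first
factor of $G$ is non-zero. Together with \eqref{bridge}, this yields
\[
\E(G,G)\le CR^2\big(n^{-1}+\e^{-n}\big)\int G^2\dd\nu^F .
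\]
On the other hand, $\nu^F(G\ne0)\le\e^{-cR^2}$ because $b$ is bounded. By Jensen's
inequality, $\Ent_{\nu^F}(G^2)\ge cR^2\int G^2\dd\nu^F$. Letting $n\to\infty$
rules out $(iii)$.
\end{proof}

\section{Necessity of the assumptions on the drift}

In dimension one, the quantitative form of Theorem \ref{main} cannot be extended
to any other $C^1$ drift.

\begin{thm}[\textbf{Characterization of the drifts}]\label{thmConv}
Let $d=1$ and let $b\in C^1(\R)$ be non-explosive. The following are equivalent.
\begin{enumerate}
\item[$(a)$] Conditions {\rm(B1)--(B3)} hold for some $A$.
\item[$(b)$] There is $C$ such that
$\Ent_{\nu^F}(G^2)\le C\|K_F^*\|^2\,\E(G,G)$ for all $G\in\FC$ and all kernels
with $\|K_F^*\|\le1$.
\item[$(c)$] There is $C$ such that $\|\Phi'(k)k\|_\HH\le C\|k\|_\HH$ for all
$k\in\HH$.
\end{enumerate}
\end{thm}

\begin{proof}
$(a)\Rightarrow(b)$ is part of Theorem \ref{main}.

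$(b)\Rightarrow(c)$. By density and continuity, we may assume that $k$ vanishes on
some $[0,t_0]$ with $t_0>0$. We may also assume that $h=\Phi'(k)k\ne0$. The kernel
\[
F_\varepsilon(t,s)=\varepsilon\,k(t)\,t_0^{-1/2}1_{[0,t_0]}(s)
\]
satisfies $\|K_{F_\varepsilon}^*\|=\varepsilon\|k\|_\HH$. The measure
$\nu^{F_\varepsilon}$ is the law of $\gamma^\lambda:=\Phi(\lambda k)$ for
$\lambda\sim N(0,\varepsilon^2)$. Choose a step function $g$ with
$\|g\|_2\le2/\|h\|_\HH$ such that $\ell(\gamma)=\int g\dd\gamma$ satisfies
$\ell(h)=1$. Then choose $\rho\in(0,1)$ with
$\partial_\lambda\ell(\gamma^\lambda)\ge\frac12$ for $|\lambda-1|\le\rho$. Since
$\Phi$ is injective, the compact set
$\{\gamma^\lambda:|\lambda|\le2,\ |\lambda-1|\ge\rho\}$ does not contain
$\gamma^1$. So there is $\chi\in\FC$ equal to $0$ near this set and to $1$ near
$\gamma^1$. With $\psi$ as in the counterexample, put
\[
G=\chi\cdot\psi\big((\ell-\ell(\gamma^1))/\varepsilon^2\big).
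\]
For $|\lambda|\le2$, both $G$ and $\nabla G$ vanish at $\gamma^\lambda$ unless
$\lambda=1+O(\varepsilon^2)$. The event $|\lambda|>2$ has probability at most
$2\e^{-2/\varepsilon^2}$, which is negligible beside $\e^{-1/(2\varepsilon^2)}$
times any power of $\varepsilon$. Substituting $\lambda=1+\varepsilon^2u$, we find
as $\varepsilon\to0$
\[
\frac{\E(G,G)}{\int G^2\dd\nu^{F_\varepsilon}}\sim
\frac{\|g\|_2^2}{\varepsilon^4}\,
\frac{\int\psi'(u)^2\e^{-u}\dd u}{\int\psi(u)^2\e^{-u}\dd u}.
\]
By Jensen's inequality,
\[
\frac{\Ent_{\nu^{F_\varepsilon}}(G^2)}{\int G^2\dd\nu^{F_\varepsilon}}
\ge-\log\nu^{F_\varepsilon}(G\ne0)\ge\frac{1-o(1)}{2\varepsilon^2}.
\]
Thus $(b)$ gives $1\le C\|k\|_\HH^2\|g\|_2^2$, which implies $(c)$.

$(c)\Rightarrow(a)$. Consider a piecewise $C^1$ path $\gamma$ on $[0,t]$, with
$t\le T$ and $\gamma_0=0$. Define its \emph{cost} $E$ and a function $h$ by
\[
E=\int_0^t(\dot\gamma-b(\gamma))^2\dd s,\qquad
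\dot h=b'(\gamma)h+\dot\gamma-b(\gamma),\quad h_0=0 .
\]
Apply $(c)$ to the path $k$ with $\dot k=(\dot\gamma-b(\gamma))1_{[0,t]}$. Using
also $\Phi(k)-\Phi(0)=\int_0^1\Phi'(\lambda k)k\dd\lambda$, we obtain
\begin{equation}\label{test}
\int_0^t\big(\dot h^2+b'(\gamma)^2h^2\big)\dd s\le CE,\qquad
\int_0^t\dot\gamma^2\dd s\le C(1+E).
\end{equation}
We test these inequalities on paths made of two kinds of pieces.

A \emph{rest} of duration $s$ at $x$ costs $s\,b(x)^2$ and changes $h$ by the rule
\begin{equation}\label{rest}
h\mapsto h+\big(b'(x)h-b(x)\big)\int_0^s\e^{b'(x)u}\dd u .
\end{equation}
A \emph{move} from $x$ to $y$ has constant velocity $v$, where $|b|\le\eta|v|$
between $x$ and $y$ and $\eta\le\frac1{10}$. It costs at most $2|v||y-x|$. During
a move, the integral of $b'(\gamma)$ over any time interval is an increment of $b$
divided by $v$, so it has modulus at most $2\eta$. Hence a move acts by
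\begin{equation}\label{move}
h\mapsto\theta_1h+\theta_2(y-x),
\end{equation}
where $\theta_1,\theta_2\in[\frac12,2]$ are independent of $h$ and equal to
$1+O(\eta)$. Put
\[
\beta(x)=1+|x|+\max\{|b(u)|:u\text{ between }0\text{ and }x\}.
\]
The speed $\beta(x)/\eta$ is admissible for moves within the segment from $0$ to
$x$, and such a move lasts at most $\eta$.

\emph{Step 1: {\rm(B1)}.} Suppose that $b'$ is not bounded above, say on
$(0,\infty)$; the other half-line is symmetric. For large $\Lambda$ let $x$ be the
first positive point with $b'(x)=\Lambda$. Then $x\to\infty$ as
$\Lambda\to\infty$, and
\begin{equation}\label{sandwich}
b(x)-\Lambda(x-u)\le b(u)\le b(0)+\Lambda u,\qquad0\le u\le x .
\end{equation}
With $h_*=b(x)/\Lambda$, this gives $\beta(x)\le C\Lambda(x+|h_*|)$. Move to $x$
at speed $\Lambda\beta(x)$, arriving with $h=\bar h=x(1+o(1))$, and rest for time
$T/2$. By \eqref{test} and \eqref{rest},
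\[
\Lambda(\e^{\Lambda T}-1)(\bar h-h_*)^2\le C\Lambda^2(x+|h_*|)^2 .
\]
Hence $h_*=x(1+o(1))$. By \eqref{sandwich}, $b(u)=\Lambda u+o(\Lambda x)$
uniformly on $[0,x]$.

Fix $\theta\in(0,1)$. Consider the path that goes linearly to $\theta x$ in time
$1/\Lambda$ and then follows $\dot\gamma=\Lambda\gamma$ until it reaches $x$. Its
duration is $O(1/\Lambda)$ and its cost is at most
$(\theta^2+o(1))\Lambda x^2$, whereas
$\int\dot\gamma^2\ge\frac12(1-\theta^2)\Lambda x^2$. For small $\theta$ this
contradicts \eqref{test}. So $b'$ is bounded above. It follows that
\begin{equation}\label{onesided}
\beta(x)\le|b(x)|+C(1+|x|),\qquad\Big|\int_0^xa(u)\dd u\Big|\le C\beta(x).
\end{equation}

From now on let $\eta=\min(1,T)/10$.

\emph{Step 2: a bound on terminal values.} Suppose that a path of duration at most
$4\eta$ and cost $E$ ends at a point $y$ with $|b'(y)|\ge1$. Then the terminal
value $\bar h$ of $h$ satisfies
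\begin{equation}\label{terminal}
|b'(y)|\,\bar h^2\le C\Big(E+\frac{b(y)^2}{|b'(y)|}\Big).
\end{equation}
Indeed, append a rest of duration $\eta/|b'(y)|$. During this rest,
$|\bar h|\le C(|h|+|b(y)/b'(y)|)$ by \eqref{rest}. Now \eqref{terminal} follows
from \eqref{test}.

\emph{Step 3: {\rm(B2)}.} Let $|x|\ge1$ and $M=\beta(x)/|x|\ge1$. The move from
$0$ to $x$ at speed $\beta(x)/\eta$ has $|\bar h|\ge|x|/2$ and $E\le CMx^2$. If
$|b'(x)|\ge1$, then \eqref{terminal} gives $|b'(x)|\le C(M+M^2/|b'(x)|)$. So in
all cases $a(x)\le CM$.

Conversely, suppose that $N=M/a(x)$ is large. Then $M$ is large, and
$|b(x)|\ge M|x|/2$ by \eqref{onesided}. The mean value theorem gives $y$ between
$0$ and $x$ with $|b'(y)|\ge M/4\ge1$. Move to $x$, rest for time $\eta/a(x)$, and
move to $y$, both moves being at speed $\beta(x)/\eta$. The cost is at most
$CNMx^2$, and $|\bar h|\ge(cN-C)|x|$ by \eqref{rest} and \eqref{move}. Then
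\eqref{terminal} gives $N^2\le CN$, so $N$ is bounded. We have proved that
\begin{equation}\label{compare}
a(x)\asymp\frac{\beta(x)}{1+|x|},\qquad x\in\R .
\end{equation}
Since $|\beta'|\le a\le C\beta/(1+|x|)$ almost everywhere,
$\beta(y)\asymp\beta(x)$ whenever $|y-x|\le(1+|x|)/2$. This proves (B2).

\emph{Step 4: {\rm(B3)}.} Fix $x$ and $y$ with $|x|\ge1$ and $|b'(y)|\ge1$, and
put
\[
E_*=a(x)(1+x^2)+a(y)(1+y^2),\qquad\Delta=\sqrt{E_*/a(y)} .
\]
Along the move from $0$ to $x$ at speed $\beta(x)/\eta$, let $h(u)$ be the value
of $h$ when the path is at $u$. For each $u$ we compare two paths. Both follow this
move up to $u$, return to $0$ at the same speed, and then move to $y$ at speed
$\beta(y)/\eta$. The second path also rests at $u$, for time $\eta/(a(u)+a(x))$.

By \eqref{compare}, both costs are at most $CE_*$, and so is $b(y)^2/|b'(y)|$. By
\eqref{terminal}, both terminal values have modulus at most $C\Delta$. Computing
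their difference from \eqref{rest} and \eqref{move}, we obtain
\begin{equation}\label{defect}
|b'(u)h(u)-b(u)|\le C\big(a(u)+a(x)\big)\Delta .
\end{equation}
The expression $b'(u)h(u)-b(u)$ is the time derivative of $h-\gamma$ along the
move from $0$ to $x$. Integrating it, and using \eqref{onesided} and
\eqref{compare}, we get $|h(x)-x|\le C\Delta$. Then \eqref{defect} with $u=x$
yields $\zeta(x)\le C\Delta$, that is,
\[
a(y)\zeta(x)^2\le C_1\big(a(x)(1+x^2)+a(y)(1+y^2)\big).
\]
After enlarging $C_1$, this also holds when $|x|<1$ or $|b'(y)|<1$, because
$\zeta(x)\le C(1+|x|)$ by \eqref{compare}.

If $\zeta(x)^2\ge4C_1$ and $|y|\le\zeta(x)/(2\sqrt{C_1})$, the last term is at
most half of the left side. Maximizing over such $y$ and using \eqref{doub} gives
(B3). If $\zeta(x)^2<4C_1$, then (B3) is immediate.
\end{proof}

\begin{remark}\label{remLip}
$(1)$ For $d=1$, the map $\Phi$ is Lipschitz on $\HH$ only if $b'$ is bounded. To
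see this, take $y$ with $|b'(y)|\ge1$. Consider the path $\Phi(k)$ that rests at
$0$ for time $\eta$, moves to $y$, and rests there for time $\eta/|b'(y)|$. For
$\dot v=1_{[0,\eta]}$ we find $\|\Phi'(k)v\|_\HH^2\ge c|b'(y)|$. So the radial
bound $(c)$ is strictly weaker than the Lipschitz bound required by the transfer
argument.

$(2)$ The degeneracy of $F_\varepsilon$ plays no role. For $\theta>0$, the process
with kernel $F_\varepsilon(t,s)+\theta1_{\{s\le t\}}$ has Cameron--Martin space
$\HH$, and the inequality in $(b)$ passes to the limit $\theta\to0$. Hence it
suffices to assume $(b)$ for kernels with this Cameron--Martin space.

$(3)$ The implication $(b)\Rightarrow(c)$ is a small-noise limit. In finite
dimensions, Chewi--Stromme \cite{CS} relate such limits of logarithmic Sobolev
constants to the Polyak--\L ojasiewicz inequality.
\end{remark}

\end{document}
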